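# Resource-Dependent Temperatures Give Near-Optimal Nominal Efficiency and 1 − 1/e Compromised Efficiency in Set Cover Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-linear learning with marginal-contribution utilities is near-optimal in set cover games when agents observe one another, but it can perform badly when they are all blind. Hill, Collins, and Brown recently showed that every singleton set cover game has a temperature with nominal efficiency at least $1-\eta$ and blind efficiency at least some game-dependent $\delta>0$. In this paper, we ask how large $\delta$ can be. We show that an operator who knows the game and assigns a temperature to each resource obtains $\delta=1-1/e$ in every set cover game, singleton or not, and that this constant is optimal. In singleton games, the same temperatures guarantee long-run efficiency $1/2-\eta$ under arbitrary adaptive link failures. We then determine the worst-case $\delta$ for a single temperature. With $n$ agents, at most $k$ actions each, and $\eta\le 1/18$, it is $\Theta((1+\eta\log_k n)/n)$, which tends to zero even when $k=2$.

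## 1. Introduction

Sensor placement, task assignment, and vehicle coordination all require many agents to divide a collection of resources among themselves. In the game-theoretic approach to these problems, a system operator gives each agent a utility function and a learning rule, and the allocation emerges from local decisions.

For set cover objectives, this approach is well understood under *nominal* communication, where every agent observes all others. Marginal-contribution utilities make every Nash equilibrium at least half optimal (Vetta, 2002), and a different utility design raises this fraction to $1-1/e$ (Gairing, 2009). With marginal-contribution utilities, low-temperature log-linear learning concentrates on optimal allocations (Blume, 1993; Marden and Shamma, 2012).

These guarantees deteriorate when links fail. If $b\geq1$ agents are *blind*, meaning that they observe nobody, the equilibrium guarantee falls to $1/(1+b)$ (Grimsman et al., 2020). No other utility design in the framework of Singh and Brown (2026) does better. Collins et al. (2026) identify links whose survival preserves equilibrium quality, and simulations by Seaton and Brown (2021) indicate that noise helps blind agents. An operator facing a total loss of communication therefore has two options:

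1. Ignore communication and randomize independently. This can secure a fraction $1-1/e$ of the optimum (see Collet and Korman, 2018, for common action sets), but it gains nothing when the links work.
2. Use log-linear learning at a small positive temperature. For singleton games, Hill et al. (2026) prove that this gives nominal efficiency at least $1-\eta$ and blind efficiency at least some $\delta>0$. Their $\delta$ is not quantified, and they show that it cannot be uniform over games with arbitrarily large action sets.

This leads to the following question:

*Can one fixed log-linear rule be near-optimal when communication works and still secure $1-1/e$ when communication is lost?*

We show that it can, provided that the temperature may depend on the resource. As in Hill et al. (2026), the operator knows the game but not the state of the links. It publishes one list of temperatures for all agents and never revises it, and the agents need not detect failures.

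Theorem 3.1 is the robustness result. Every set cover game has resource temperatures with nominal efficiency at least $1-\eta$ and blind efficiency at least $1-1/e$. In singleton games, they also cover each valuable resource of an optimal allocation with long-run probability at least $1/2-\eta$, even when an adaptive adversary controls every link.

Theorem 4.1 shows that $1-1/e$ is optimal as an efficiency guarantee and that $1/2$ is optimal as a per-resource guarantee. Theorem 5.1 returns to the single-temperature model of Hill et al. (2026). For $\eta\le1/18$, it replaces their existence statement with an explicit temperature and an explicit $\delta$ that is worst-case optimal up to an absolute constant.

Our construction uses a known tool. One weight per resource can encode a near-optimal fractional matching (Agrawal et al., 2018; Hathcock and Ravi, 2025), a fact closely related to matrix scaling (Sinkhorn and Knopp, 1967) and maximum-entropy duality (Singh and Vishnoi, 2014). Reweighting resources to steer self-interested agents also appears in Kleinberg and Oren (2011). Our contribution is to show that a single choice of weights serves informed, blind, and partially informed agents simultaneously.

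## 2. Model

### 2.1 Multiagent Set Cover

A *set cover game* $G$ has agents $N=\{1,\dots,n\}$ with $n\ge2$, a finite resource set $\mathcal R$, and values $v:\mathcal R\to\mathbb R_{\ge0}$. Agent $i$ has a nonempty action set $\mathcal A_i\subseteq2^{\mathcal R}$, and $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$. The game is *singleton* if every action consists of one resource, in which case we identify actions with resources.

For any function $g$ on $\mathcal R$ and any $S\subseteq\mathcal R$, write $g(S)=\sum_{r\in S}g(r)$. A profile $a\in\mathcal A$ covers $R(a)=\bigcup_i a_i$, and its system-level objective is
$$W(a)=v(R(a)).$$

Fix an optimal profile $a^*$, and assume $W^*:=W(a^*)>0$. The *targets* are the resources in
$$T=\{r\in R(a^*):v(r)>0\},$$
so $v(T)=W^*$. Let $d\le n$ be the largest number of agents able to cover any one resource.

### 2.2 Marginal Contributions and Communication Failures

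If agent $i$ observes the agents in $O\subseteq N\setminus\{i\}$, its marginal-contribution utility is
$$U_i^O(a)=v\Big(a_i\setminus\bigcup_{j\in O}a_j\Big).$$
The agent is *informed* if $O=N\setminus\{i\}$ and *blind* if $O=\emptyset$. Following Hill et al. (2026), the *nominal* game $G_I$ has only informed agents, and the *compromised* game $G_B$ has only blind agents.

### 2.3 Log-Linear Learning with Resource Temperatures

A *temperature profile* is a vector $\tau\in\mathbb R_{>0}^{\mathcal R}$. It determines the scaled values $y(r)=v(r)/\tau_r$. At each time $t\ge1$, an agent $i$ is drawn uniformly and independently of the past. It observes a set $O$ and selects an action according to
$$\Pr[a_i(t)=a_i]\ \propto\ \exp\Big(y\Big(a_i\setminus\bigcup_{j\in O}a_j(t-1)\Big)\Big),\qquad a_i\in\mathcal A_i. \tag{1}$$
The other agents keep their actions.

In a singleton game, (1) gives resource $r$ the weight $\exp(U_i^O(r,a_{-i})/\tau_r)$. When all $\tau_r$ are equal, we speak of a *single temperature*, and (1) is the rule of Hill et al. (2026). In general, (1) is that same rule at temperature $1$ with announced values $y$, so the agents need no new algorithm.

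A *failure pattern* is any rule for choosing $O$ at each step. It may depend on the temperatures, the history, the agent just drawn, and independent randomness. Fixed sets of blind agents, directed communication graphs, and adaptive jamming are all special cases.

### 2.4 Stationary Efficiency

In $G_I$ and $G_B$, rule (1) resamples one coordinate from its conditional distribution under, respectively,
$$\pi^{G_I}_\tau(a)\propto e^{y(R(a))} \tag{2}$$
and
$$\pi^{G_B}_\tau(a)=\prod_{i\in N}p_i(a_i),\qquad p_i(a_i)=\frac{e^{y(a_i)}}{\sum_{a_i'\in\mathcal A_i}e^{y(a_i')}}. \tag{3}$$
Both chains are irreducible and aperiodic, so these are their unique stationary distributions. For $H\in\{G_I,G_B\}$, the efficiency is
$$\mathrm{Eff}_\tau(H)=\frac{E_{a\sim\pi^H_\tau}[W(a)]}{W^*}.$$

### 2.5 Complete and Star-Graph Games

Two families of singleton games give our upper bounds.

The *complete game* $G^{\mathrm c}(n)$ has $n$ agents and $n$ resources of value $1$. Every agent may select every resource.

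The *star-graph game* $G^\star(n,k,\Delta)$, where $k\ge2$ and $0<\Delta\le1$, adapts the star examples of Seaton and Brown (2021) and Hill et al. (2026). Its resources are:

1. a hub $r_1$ of value $1+\Delta\log_k n$;
2. a private resource $r_i$ for each agent $i\ge2$, which has value $\Delta$ for $\lfloor n/2\rfloor$ of these agents (the *light* agents) and value $1$ for the rest;
3. $k-2$ further private resources of value $0$ for each agent $i\ge2$.

Agent $1$ can select only the hub. Every other agent can select the hub or one of its own private resources, so it has $k$ actions.

## 3. Robust Selection of Resource Temperatures

We first show that one temperature profile performs well in every communication setting.

**Theorem 3.1.** *Let $G$ be a set cover game whose agents update according to (1), and let $\eta\in(0,1)$. There is a temperature profile $\tau^*$ with the following properties.*

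*(a) In $G_I$, all targets are covered simultaneously with stationary probability at least $1-\eta$.*

*(b) In $G_B$, each target is covered with stationary probability at least*
$$\max\Big\{1-\frac1e,\ \ 1-\Big(1-\frac1d\Big)^d-\eta\Big\}.$$

*(c) If $G$ is singleton, then for every failure pattern, initial profile, target $r$, and time $t\ge0$,*
$$\Pr[r\in R(a(t))]\ \ge\ \Big(\frac12-\eta\Big)\big(1-e^{-t/n}\big).$$

*In particular,*
$$\mathrm{Eff}_{\tau^*}(G_I)\ge1-\eta,\qquad \mathrm{Eff}_{\tau^*}(G_B)\ge1-\frac1e,$$
*and in singleton games the bound in (c) also holds for $E[W(a(t))]/W^*$.*

*Proof:* Since $(1-1/d)^d<1/e$, we can fix $\varepsilon\in(0,\eta]$ such that
$$\Big(1-\frac{1-\varepsilon}{d}\Big)^d\le\min\Big\{\frac1e,\ \Big(1-\frac1d\Big)^d+\eta\Big\}. \tag{4}$$
Let $K=1+\ln(|\mathcal A|/\eta)$. We construct the temperatures and then verify the three properties.

*Part 1: the temperatures.* For $r\notin T$, set $\tau^*_r=v(\mathcal R)$. This fixes the scaled values outside $T$, and
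$$y(\mathcal R\setminus T)\le1. \tag{5}$$
Treat the scaled values on $T$ as variables in $[K,\infty)^T$, and define
$$F(y)=\sum_{i\in N}\ln\sum_{a_i\in\mathcal A_i}e^{y(a_i)}\ -\ (1-\varepsilon)\,y(T).$$
All scaled values are nonnegative and $a^*$ covers $T$, so
$$F(y)\ \ge\ \sum_{i\in N}y(a_i^*)-(1-\varepsilon)y(T)\ \ge\ \varepsilon\,y(T).$$
The continuous function $F$ thus has compact sublevel sets in $[K,\infty)^T$ and attains its minimum. Let $y$ be a minimizer, and set $\tau^*_r=v(r)/y(r)>0$ for $r\in T$.

Write $p_{ir}=\sum_{a_i\ni r}p_i(a_i)$ for the probability that agent $i$ covers $r$ when blind. Differentiation gives
$$\frac{\partial F}{\partial y(r)}=\sum_{i\in N}p_{ir}-(1-\varepsilon).$$
Increasing a coordinate never leaves $[K,\infty)^T$, so every partial derivative is nonnegative at the minimizer. Hence
$$y(r)\ge K\quad\text{and}\quad\sum_{i\in N}p_{ir}\ge1-\varepsilon\qquad\text{for all }r\in T. \tag{6}$$

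*Part 2: nominal communication.* If $a$ misses a target, then (5) and (6) give
$$y(R(a))\le y(T)-K+1\le y(R(a^*))-K+1.$$
By (2), such a profile has stationary probability at most $e^{1-K}$. The total probability of these profiles is at most $|\mathcal A|e^{1-K}=\eta$, which proves (a).

*Part 3: compromised communication.* By (3), a target $r$ is uncovered with probability $\prod_i(1-p_{ir})$. At most $d$ of the numbers $p_{ir}$ are nonzero. The arithmetic–geometric mean inequality and (6) give
$$\prod_{i\in N}(1-p_{ir})\le\Big(1-\frac1d\sum_{i\in N}p_{ir}\Big)^d\le\Big(1-\frac{1-\varepsilon}{d}\Big)^d.$$
Together with (4), this proves (b).

*Part 4: arbitrary failures.* Let $G$ be singleton. Fix a target $r$, and condition on the history up to time $t$.

Suppose $r$ is uncovered and the next agent $i$ has $r\in\mathcal A_i$. Whatever this agent observes, $r$ has weight $e^{y(r)}$ in (1). Every other $s\in\mathcal A_i$ has weight either $e^{y(s)}$ or $1$, and hence at most $e^{y(s)}$. The agent therefore selects $r$ with probability at least $p_{ir}$. Averaging over $i$ and using (6), $r$ becomes covered with probability at least $(1-\varepsilon)/n$.

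Suppose instead that $r$ is covered. It can become uncovered only if it has exactly one occupant and that agent is drawn. This has probability at most $1/n$.

Thus $c_t=\Pr[r\in R(a(t))]$ satisfies
$$c_{t+1}\ \ge\ \Big(1-\frac1n\Big)c_t+\frac{1-\varepsilon}{n}(1-c_t)\ =\ \rho\,c_t+\frac{1-\varepsilon}{n},$$
where $\rho=1-(2-\varepsilon)/n$. Since $n\ge2$ and $\varepsilon<1$, we have $0<\rho\le e^{-1/n}$. Induction from $c_0\ge0$ gives
$$c_t\ \ge\ \frac{1-\varepsilon}{2-\varepsilon}\,(1-\rho^t)\ \ge\ \Big(\frac12-\eta\Big)\big(1-e^{-t/n}\big),$$
which proves (c).

Finally, every random profile satisfies $E[W(a)]\ge\sum_{r\in T}v(r)\Pr[r\in R(a)]$. The efficiency bounds follow from $v(T)=W^*$. ∎

Intuitively, the two conditions in (6) serve different purposes. Informed agents need every target to be very attractive, while blind agents need the targets to be balanced against one another. Part 1 shows that this balance is possible however large $K$ is. In a singleton game, partial observations can only make an uncovered target more likely to be selected.

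Letting $t\to\infty$ in (c) gives stationary efficiency at least $1/2-\eta$ for every fixed set of blind agents and every fixed communication graph. The operator does not need to know which of these will occur.

**Remark 3.2 (Other reference profiles).** In a singleton game, $T$ can be found by maximum-weight bipartite matching, and the temperatures then come from minimizing the smooth convex function $F$. In general, finding $a^*$ is NP-hard. However, Parts 1–4 do not use its optimality. Any profile $\bar a$ with $W(\bar a)>0$ can replace $a^*$, giving the same fractions of $W(\bar a)$.

**Remark 3.3 (Submodular objectives).** Suppose the objective is $f(R(a))$, where $f$ is monotone and submodular, $f(\emptyset)=0$, and the optimum is positive. Apply the construction with $v\equiv1$ and a reference profile that maximizes $f(R(a))$. Order $T$, and let $g(r)\ge0$ be the increase in $f$ when $r$ is added to its predecessors. Then $g(T)=f(T)$, and
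$$f(S)\ge f(S\cap T)\ge g(S\cap T)\qquad\text{for all }S\subseteq\mathcal R.$$
The efficiency bounds therefore hold for $f$, with (c) still requiring singleton actions. Here the agents follow (1), rather than their marginal contributions to $f$.

## 4. The Coverage Guarantees Cannot Be Improved

We next show that the constants in Theorem 3.1(b) and (c) are best possible. In the complete game, $d=n$ and every resource is a target.

**Theorem 4.1.** *Let $G=G^{\mathrm c}(n)$, and let $\tau$ be any temperature profile.*

*(a) $\mathrm{Eff}_\tau(G_B)\le1-(1-1/n)^n$.*

*(b) Suppose $n\ge4$, $0<\eta\le1/4$, and $\mathrm{Eff}_\tau(G_I)\ge1-\eta$. Then there are a target $r$ and a failure pattern such that*
$$\lim_{t\to\infty}\Pr[r\in R(a(t))]\le\frac12+2\eta+\frac1n.$$

*Proof:* Write $w_s=e^{y(s)}\ge1$ and $Z=\sum_s w_s$.

*Part 1: blind agents.* Each blind agent selects $s$ with probability $w_s/Z$. By convexity, the expected number of uncovered resources is
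$$\sum_s(1-w_s/Z)^n\ge n(1-1/n)^n.$$
This proves (a).

*Part 2: nominal efficiency forces large weights.* Assume the hypotheses of (b), and draw $a$ from (2). Let $q$ be the probability that agent $1$ shares its resource with another agent.

A resource with $j\ge2$ occupants contributes $j-1\ge j/2$ to $n-W(a)$. At most $2(n-W(a))$ agents therefore share a resource. By symmetry among the agents, $q\le2\eta$.

Conditional on $a_{-1}$, agent $1$ gives weight $1$ to each resource occupied by the others, and its weights sum to at most $Z$. The others occupy at least $W(a)-1$ resources. Hence
$$q\ \ge\ \frac{E[W(a)]-1}{Z}\ \ge\ \frac{(1-\eta)n-1}{Z}\ \ge\ \frac{n}{2Z}.$$
The two bounds on $q$ give $Z\ge n/(4\eta)$.

*Part 3: the failure pattern.* Let $r$ have the smallest weight, and put $Z'=Z-w_r$. Then $Z'\ge(n-1)w_r$ and $Z'\ge3Z/4$, so
$$\frac{nw_r}{Z'}\le\frac{n}{n-1},\qquad\frac{n}{Z'}\le6\eta. \tag{7}$$

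Let the updating agent observe exactly those other agents that currently occupy $r$. Rule (1) then resamples one coordinate of the distribution
$$\mu(a)\ \propto\ w_r^{\mathbf 1\{r\in R(a)\}}\prod_{i:\,a_i\ne r}w_{a_i},$$
so the chain converges to $\mu$. The profiles that miss $r$ have total weight $(Z')^n$. Those that cover $r$ have total weight $w_r[(Z'+1)^n-(Z')^n]$.

Using $e^u-1\le ue^u$ and (7), the odds that $r$ is covered are
$$w_r\Big[\Big(1+\frac1{Z'}\Big)^n-1\Big]\ \le\ \frac{nw_r}{Z'}\,e^{n/Z'}\ \le\ \exp\Big(\frac1{n-1}+6\eta\Big).$$
Since $e^u/(1+e^u)\le1/2+u/4$ for $u\ge0$, this proves (b). ∎

Part (a) makes no assumption about nominal performance. Requiring near-optimal nominal efficiency therefore costs nothing in the worst-case blind guarantee.

Part (b) concerns individual targets only. For total efficiency in singleton games under arbitrary failures, our results place the best constant between $1/2$ and $1-1/e$ but do not determine it.

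## 5. A Single Temperature Breaks Down with Many Agents

We now require all resources to share one temperature, as in Hill et al. (2026). The next theorem determines the best uniform value of their $\delta$ up to an absolute constant.

**Theorem 5.1.** *Let $n,k\ge2$ be integers, let $0<\eta\le1/18$, and write $L=\log_k n$.*

*(a) In every set cover game with $n$ agents and at most $k$ actions per agent, the single temperature $\tau^*=\eta W^*/(n\ln k)$ satisfies*
$$\mathrm{Eff}_{\tau^*}(G_I)\ge1-\eta,\qquad\mathrm{Eff}_{\tau^*}(G_B)\ge\frac{1+\eta L}{2n}.$$

*(b) In the singleton game $G=G^\star(n,k,18\eta)$, every single temperature $\tau$ with $\mathrm{Eff}_\tau(G_I)\ge1-\eta$ satisfies*
$$\mathrm{Eff}_\tau(G_B)\le\frac{4+36\eta L}{n}.$$

*Proof:* We use a standard entropy bound. Let $\mu\propto e^{h/\tau}$ be a distribution on at most $m$ points, with entropy $H(\mu)\le\ln m$. Then
$$E_\mu[h]=\tau\ln\sum_x e^{h(x)/\tau}-\tau H(\mu)\ \ge\ \max h-\tau\ln m. \tag{8}$$

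*Part 1: the guarantee.* Scaling the values and the temperature together does not change (1). We may thus assume $W^*=n$, so that $\tau^*=\eta/\ln k$. Applying (8) to (2), with $m=k^n$, gives a nominal expected objective of at least $(1-\eta)n$.

Let $V$ be the stationary expected objective in $G_B$, and let $M$ be the largest value $v(a_i)$ of any action of any agent. The objective is at least the value of any one agent's action. Applying (8) to an agent that has an action of value $M$ gives
$$V\ge M-\eta. \tag{9}$$

Credit each resource of $R(a^*)$ to one agent that covers it in $a^*$, and let $z_i$ be the value credited to agent $i$. Then $\sum_i z_i=n$ and $0\le z_i\le v(a_i^*)\le M$, so $M\ge1$. Moreover,
$$W(a)\ge\sum_i z_i\,\mathbf 1\{a_i=a_i^*\},\qquad p_i(a_i^*)\ge\frac1k\,e^{(z_i-M)/\tau^*}.$$
The function $z\mapsto ze^{z/\tau^*}$ is convex on $[0,\infty)$, and the $z_i$ have mean $1$. Jensen's inequality gives
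$$V\ \ge\ \frac nk\,e^{(1-M)/\tau^*}\ =\ k^{\,L-1-(M-1)/\eta}. \tag{10}$$

There are three cases.

1. If $L\le2$, then (9) gives $V\ge1-\eta\ge(1+2\eta)/2$.
2. If $L>2$ and $M\ge1+\eta L/2$, then (9) gives $V\ge1-\eta+\eta L/2$.
3. If $L>2$ and $M<1+\eta L/2$, then (10) gives
$$V\ge k^{L/2-1}\ge1+(L/2-1)\ln2\ge1-\eta+\eta L/2.$$

In each case $V\ge(1+\eta L)/2$. Dividing by $W^*=n$ proves (a).

*Part 2: the upper bound.* Put $\Delta=18\eta\le1$ and $\tau_0=\Delta/\ln k$. The profile $(r_1,\dots,r_n)$ covers every resource of positive value. Of these, $\lceil n/2\rceil$ have value at least $1$. Since $L\le\log_2n<n$,
$$\frac n2\le W^*\le n+L<2n.$$

Suppose $\tau\ge\tau_0$. In $G_I$ the hub is always occupied, so a light agent has one action of utility $\Delta$ and $k-1$ actions of utility $0$. It misses its valuable private resource with probability
$$\frac{k-1}{k-1+e^{\Delta/\tau}}\ \ge\ \frac{k-1}{2k-1}\ \ge\ \frac13.$$
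There are $\lfloor n/2\rfloor\ge n/3$ light agents. The expected loss is therefore at least $n\Delta/9=2\eta n>\eta W^*$. Hence the nominal requirement forces $\tau<\tau_0$.

At such a temperature, the hub's value exceeds that of each $r_i$, $i\geq2$, by at least $\Delta L$. A blind agent $i\ge2$ thus selects $r_i$ with probability at most
$$e^{-\Delta L/\tau}\le e^{-\Delta L/\tau_0}=\frac1n.$$
The private resources together contribute at most $1$ in expectation, so $V\le2+\Delta L$. Dividing by $W^*\ge n/2$ proves (b). ∎

Intuitively, the light agents force the temperature down, and at low temperature a hub of logarithmic value attracts almost every blind agent. The negative result of Hill et al. (2026) imposes no nominal requirement and lets the action sets grow. Theorem 5.1 shows that, once near-optimal nominal efficiency is required, a single temperature fails even with two actions per agent. Theorem 3.1 therefore cannot hold with a single temperature.

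### 5.1 Numerical Example

Hill et al. (2026) illustrate their theorem on a star game with $100$ agents and a hub of value $1$. One agent is fixed at the hub. Each of the others can select the hub, a private resource of value $0.75$, one of value $0.25$, or one of $25$ with value $0.01$. At their temperature $0.107$, formulas (2) and (3) give nominal efficiency about $0.97$ and compromised efficiency about $0.10$.

Now assign temperature $0.05$ to the resources of value $0.75$, and temperature $1000$ to all others. Whatever it observes, an updating agent other than the fixed one misses its $0.75$-valued resource with probability at most $27e^{0.001}/e^{15}<10^{-5}$. Both efficiencies then exceed $0.9999$.

## 6. Conclusion

With one temperature per resource, log-linear learning achieves nominal efficiency $1-\eta$ together with the optimal worst-case compromised efficiency $1-1/e$ in every set cover game. In singleton games, the same temperatures guarantee long-run efficiency $1/2-\eta$ under any failure pattern. With a single temperature and $\eta\le1/18$, the best compromised guarantee compatible with nominal efficiency $1-\eta$ is $\Theta((1+\eta\log_k n)/n)$.

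Future work could determine whether total efficiency $1-1/e$ is attainable under partial failures, treat partial failures when actions contain several resources, and bound the time the nominal dynamics need to approach stationarity.

## References

- Agrawal, S., Mirrokni, V., and Zadimoghaddam, M. (2018). Proportional allocation: Simple, distributed, and diverse matching with high entropy. *ICML*, 99–108.
- Blume, L.E. (1993). The statistical mechanics of strategic interaction. *Games and Economic Behavior*, 5(3), 387–424.
- Collet, S. and Korman, A. (2018). Intense competition can drive selfish explorers to optimize coverage. arXiv:1805.01319.
- Collins, B., Hill, C., and Brown, P.N. (2026). Achieving robust performance using minimal communication in resource allocation games. arXiv:2609.26670.
- Gairing, M. (2009). Covering games: Approximation through non-cooperation. *WINE*.
- Grimsman, D., Seaton, J.H., Marden, J.R., and Brown, P.N. (2020). The cost of denied observation in multiagent submodular optimization. *IEEE CDC*, 1666–1671.
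- Hathcock, D. and Ravi, R. (2025). Perfect fractional matchings in bipartite graphs via proportional allocations. arXiv:2510.01107.
- Hill, C., Collins, B., and Brown, P.N. (2026). Randomization to balance performance under nominal and compromised communication. arXiv:2610.31957.
- Kleinberg, J. and Oren, S. (2011). Mechanisms for (mis)allocating scientific credit. *STOC*.
- Marden, J.R. and Shamma, J.S. (2012). Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation. *Games and Economic Behavior*, 75(2), 788–808.
- Seaton, J. and Brown, P.N. (2021). The price of anarchy is fragile in single-selection coverage games. arXiv:2103.16405.
- Singh, M. and Vishnoi, N.K. (2014). Entropy, optimization and counting. *STOC*.
- Singh, V. and Brown, P.N. (2026). Deriving the pure price of anarchy for networked resource allocation games. arXiv:2609.12077.
- Sinkhorn, R. and Knopp, P. (1967). Concerning nonnegative matrices and doubly stochastic matrices. *Pacific Journal of Mathematics*, 21(2), 343–348.
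- Vetta, A. (2002). Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 416–425.
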